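# A Nearly Tight Lower Bound for Evolutionary and Other Merit-Function Methods on Indefinite Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system $F(x)=0$ with symmetric Jacobian is often solved by minimizing $f=\frac12\|F\|^2$. This article bounds the cost of keeping $f$ and discarding the residual vector. The systems considered have unit initial residual and an $M$-Lipschitz Jacobian whose eigenvalues have modulus in $[1/\kappa,1]$. For each $\eta\in(0,1)$ there are constants $\kappa,c>0$ for which the following holds on indefinite systems of large dimension $n$. In the worst case, any randomized method that sees only $f$ and its derivatives needs more than $cM^{1-\eta}$ adaptive rounds, or more than $e^{cn}$ evaluations, to reduce the residual by one percent. This covers every evolutionary algorithm with fitness $f$. Steepest descent and grid search show that the two alternatives are sharp up to $M^\eta$ and the constant in the exponent. In contrast, the inexact gradient of Li and Fukushima, with a fixed difference step, solves the same systems at a cost independent of $n$ and $M$. Indefiniteness is necessary for the lower bound.

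**Keywords:** symmetric system; merit function; evolutionary algorithm; approximate gradient; oracle complexity

**MSC:** 65H10; 90C56; 90C60

## 1. Introduction

This article concerns the system

$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

whose Jacobian $J(x)$ is symmetric everywhere, so that $F=\nabla g$ for a potential $g$. Saddle point problems and Karush–Kuhn–Tucker systems have this form with $J$ indefinite. Minimizing $g$ is then useless, and the usual substitute is the merit function

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \nabla f=JF.\tag{2}$$

Li and Fukushima [1] used the symmetry to approximate $\nabla f$ by

$$h(x)=\frac{F(x+\gamma F(x))-F(x)}{\gamma}.\tag{3}$$

Many derivative-free conjugate gradient (CG) methods are built on (3), including [2,3] and the hybrid method of Sabi'u et al. [4]. The last paper ends by proposing a complexity analysis and a comparison with evolutionary algorithms.

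An evolutionary algorithm applied to (2) sees only values of $f$. The CG methods see the vector $F$, but they use it to imitate $\nabla f$, which can also be approximated from $n+1$ values of $f$. One might therefore expect the two kinds of information to differ in power by a factor of about $n$. We show that the factor can be exponential, under the usual conditions of the subject, normalized and imposed on the whole space.

**Assumption 1.** *The map $F$ is continuously differentiable, $J$ is symmetric, and for some $\kappa,M\ge1$:*

1. *every eigenvalue of every $J(x)$ has modulus in $[1/\kappa,1]$;*
2. *$\|J(x)-J(y)\|\le M\|x-y\|$ for all $x,y$;*
3. *$\|F(0)\|=1$.*

The number of negative eigenvalues of $J(x)$ is then constant. By Hadamard's theorem (see Lemma 2.1 of [5]), $F$ is a diffeomorphism and

$$\|x-y\|/\kappa\le\|F(x)-F(y)\|\le\|x-y\|.\tag{4}$$

A *merit method* is a randomized algorithm that works in generations. In each generation it chooses finitely many query points, using all earlier answers, and receives the value and all existing derivatives of $f$ at those points. It finally outputs a point $\hat x$. Its memory and computation are unrestricted.

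Genetic algorithms, evolution strategies and particle swarms with fitness $\|F\|$ are merit methods. So are CG, quasi-Newton and Newton methods for minimizing $f$ with exact derivatives. Methods that use the vector $F$, such as Gauss–Newton or those based on (3), are not.

Theorem 1 states that, for a constant $\kappa$ depending only on $\eta$ and for large $n$, merit methods need more than

$$\min\{cM^{1-\eta},\,e^{cn}\}$$

evaluations on indefinite systems in the worst case. The bound is exponential in $n$ when $M$ is. Theorem 2 gives nearly matching upper bounds. It also shows that a fixed-step iteration along (3) reaches $\|F\|\le\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ evaluations. In this sense the inexact gradient can be exponentially more useful than the exact gradient it approximates.

Several earlier results are related. Grapiglia and Chorobura [6] bounded the complexity of derivative-free line searches for systems with Lipschitz Jacobian. Su, Zhang and Zhao [5] obtained the $O(\kappa^2\log(1/\epsilon))$ bound with access to $F$ by pairing Moreau envelopes. They also proved an exponential lower bound for deterministic methods confined to a ball, whereas queries here are unrestricted. Lower bounds are known for general Polyak–Łojasiewicz functions [7] and general Lipschitz functions [8]. They do not settle the present question, because a hard function must here equal $\frac12\|\nabla g\|^2$ for a potential whose Hessian is uniformly well conditioned.

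The idea of hiding a descending channel at the apex of a cone is due to Kornowski and Shamir [8]. Revealing random directions one at a time follows [9,10]. The new ingredients are a multiscale chain of channels whose slope stays bounded above and below, and its exact realization as a merit function by solving an eikonal equation.

Section 2 constructs the hard systems, and Section 3 proves the lower bound. Section 4 compares it with upper bounds, and Section 5 concludes.

## 2. A Class of Hard Symmetric Systems

Fix integers $R\ge2$ and $m\ge1$, and a number $\delta\in(0,1]$. The constants $C,c>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $R$ and on the order of any derivative involved. In particular, they do not depend on $n$, $m$, $\delta$ or the vectors chosen below. Derivatives are measured in operator norm. Let $\chi$ be a smooth nondecreasing function with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

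### 2.1. The First Step: A Chain of Hidden Channels

Put $N=R^m-1$, $\Lambda=1001R$, $\rho=\delta\Lambda^{-m-1}$ and $\theta=1/100$. Let $u$ be a unit vector, and let $\xi_1,\dots,\xi_N$ be unit vectors orthogonal to $u$. Write $R^{\nu(j)}$ for the largest power of $R$ dividing $j$. Define a polygonal path by

$$v_j=\frac{2u+\xi_j}{\sqrt5},\qquad \ell_j=\rho\Lambda^{1+\nu(j)},\qquad p_0=0,\qquad p_j=p_{j-1}+\ell_jv_j .$$

The $v_j$ are unit vectors, and $v_i^Tv_j\ge3/5$ for all $i,j$.

**Lemma 1.**

(a) *Let $\ell=\rho\Lambda^k$ with $k\ge1$. Any run of consecutive steps, each shorter than $\ell$, has total length at most $\ell/1000$. In particular, the whole path has length at most $\delta/1000$.*

(b) *If $1\le j\le i$, then $\|p_i-p_j\|\le\ell_j/1000$ or $v_j^T(p_i-p_{j-1})\ge1.6\,\ell_j$.*

(c) *Let $x=p_{k-1}+s\omega$ with $s>0$, $\|\omega\|=1$ and $\|\omega-v_k\|\le4\theta$. Then $\omega^T(x-p_i)\ge\max\{s,\frac12\|x-p_i\|\}$ for all $i<k$.*

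**Proof.** The run in (a) contains no multiple of $R^{k-1}$. It therefore has at most $R^{k-1-i}$ indices with $\nu=i$, for $0\le i\le k-2$. Its length is at most $\ell\sum_{i\ge1}1001^{-i}=\ell/1000$. The whole path is the case $k=m+1$.

For (b), apply (a) if the steps $j+1,\dots,i$ are all shorter than $\ell_j$. Otherwise one of them adds at least $\frac35\ell_j$ to the inner product.

For (c), note that $\omega^Tv_j\ge\frac12$ for all $j$. Hence $\omega^T(x-p_i)\ge s+\frac12(\ell_{i+1}+\dots+\ell_{k-1})$. ∎

Define the cones

$$q_j(x)=\|x-p_j\|-(\ell_1+\dots+\ell_j).$$

By the triangle inequality, $0\le q_{j-1}-q_j\le2\min\{\ell_j,\|x-p_{j-1}\|\}$. With $y=x-p_{j-1}$ and $\hat y=y/\|y\|$, set

$$\Omega_j(x;\vartheta)=\chi\Big(\frac{\|y\|}{\rho}\Big)\Big\{1-\Big[1-\chi\Big(\frac{\|\hat y-v_j\|}{\vartheta}\Big)\Big]\Big[1-\chi\Big(\frac{\|y\|-\ell_j}{\vartheta\ell_j}\Big)\Big]\Big\}.$$

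Let $\sigma_j=\Omega_j(\cdot\,;\theta)$ and $\psi_j=\Omega_j(\cdot\,;2\theta)$. These functions are smooth, vanish near $p_{j-1}$, and satisfy $0\le\psi_j\le\sigma_j\le1$. Starting from $\varphi_0=q_0$, define

$$\varphi_j=q_j+\sigma_j(q_{j-1}-q_j)+\psi_j(\varphi_{j-1}-q_{j-1}).\tag{5}$$

Thus $\varphi_j$ is a pointwise convex combination of $q_j$, $q_{j-1}$ and $\varphi_{j-1}$. By induction, $q_j\le\varphi_j\le\varphi_{j-1}$, and $\varphi_j$ is smooth away from $p_j$.

Introduce the sector

$$S_j=\{x:\ 0<\|y\|\le(1+4\theta)\ell_j,\ \|\hat y-v_j\|\le4\theta\}$$

and the closed set $A_j=S_j\cup\{x:\|y\|\le2\rho\}$. Let $B_j\subset S_j$ be the open ball about $p_j$ of radius $\ell_j/200>10\rho$. Then

$$\varphi_j=\varphi_{j-1}\ \text{ outside }A_j,\qquad \varphi_j=q_j\ \text{ on }B_j.\tag{6}$$

Finally, smooth the last apex and define a local length scale:

$$\varphi=\varphi_N-\big[1-\chi(\|x-p_N\|/\rho)\big]\|x-p_N\|,\qquad d(x)=\rho+\min_j\|x-p_j\|.$$

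**Lemma 2.** *The function $\varphi$ is smooth and has the following properties.*

(a) *$\varphi(0)=0$, $-\delta/1000\le\varphi(x)\le\|x\|$, and $\varphi(x)=\|x\|$ for $\|x\|\ge\delta$.*

(b) *$\|\nabla\varphi(x)\|\ge1/300$ whenever $\|x-p_N\|>2\rho$.*

(c) *$\|D^i\varphi\|\le Cd^{1-i}$ for $i\ge1$.*

(d) *For every unit vector $e$,*

$$|e^T\nabla\varphi(x)|\le C\max_j|e^Tv_j|+C\max_j\frac{|e^T(x-p_j)|}{\rho+\|x-p_j\|}.$$

**Proof.** For $j>k$, the points of $A_j$ have $u$-coordinate at least $u^Tp_k-2\rho$. Consequently,

$$\varphi=q_k\quad\text{on }\{\|x-p_{k-1}\|<\rho\},\qquad 1\le k\le N.\tag{7}$$

Smoothness and (a) follow from (6), (7) and Lemma 1(a).

*Part (b).* We first claim that along any ray as in Lemma 1(c),

$$\omega^T\nabla\varphi_j\ge\tfrac12\qquad\text{for all }j<k.\tag{8}$$

Each $q_j$ with $j<k$ has this property. By (5) and induction, it suffices to show that $\sigma_j$ and $\psi_j$ are nondecreasing along the ray.

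Apply Lemma 1(b) with $i=k-1$. In the second alternative, both cutoffs equal one on the whole ray. In the first, the ray starts inside each of the convex cones $\{\|\hat y-v_j\|\le\vartheta\}$, $\theta\le\vartheta\le4\theta$, where $y=x-p_{j-1}$. It cannot re-enter such a cone after leaving it. Also $\|y\|$ increases along the ray, by Lemma 1(c). Both cutoffs are therefore nondecreasing, which proves (8).

Now let $\|x-p_N\|>2\rho$. If $x$ lies in no $A_j$, then $\|\nabla\varphi(x)\|=1$. Otherwise let $k$ be the largest index with $x\in A_k$. Then $x\ne p_k$, and $\varphi=\varphi_k$ near $x$. Put $y=x-p_{k-1}$ and $z=x-p_k$. By (7), we may assume $y\neq0$.

CASE I: $\|y\|>2\rho$, and either $\|\hat y-v_k\|>2\theta$ or $\|y\|>(1+2\theta)\ell_k$. Near $x$ we have $\sigma_k=1$, so $\varphi=q_{k-1}+\psi_k(\varphi_{k-1}-q_{k-1})$. Since $\psi_k$ is nondecreasing in the direction $\hat y$, (8) gives $\hat y^T\nabla\varphi\ge\frac12$.

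CASE II: all remaining points. The last term of (5), with $j=k$, is smooth, nonnegative and zero at $x$. Its gradient therefore vanishes, and

$$\nabla\varphi=\sigma_k\hat y+(1-\sigma_k)\hat z+(q_{k-1}-q_k)\nabla\sigma_k.$$

Here $\nabla\sigma_k=\alpha_1\hat y+\alpha_2\hat n$ with $\alpha_1,\alpha_2\ge0$, where $\hat n\perp\hat y$ is the unit direction in which the angle between $y$ and $v_k$ increases. Moreover, $\alpha_2=0$ unless $\theta\le\|\hat y-v_k\|\le2\theta$.

Suppose $\|\hat y-v_k\|\ge\theta$. The unit vectors that occur lie in one half-plane bounded by $\mathbb Rv_k$, and they make angles in $[\theta,\pi]$ with $v_k$. Their coefficients are nonnegative and sum to at least one. Hence $\|\nabla\varphi\|\ge\sin(\theta/2)>1/300$.

Suppose instead $\|\hat y-v_k\|<\theta$. If $\|y\|\le\ell_k$, then $\nabla\varphi=\hat z$. If $\|y\|>\ell_k$, then $\hat y^T\hat z>0$, so $\|\nabla\varphi\|\ge1/\sqrt2$.

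*Parts (c) and (d).* We first show that

$$0\le\varphi_j(x)-q_j(x)\le2\Lambda\|x-p_j\|.\tag{9}$$

By (6), we may assume $s=\|x-p_j\|\ge10\rho$. Choose $\ell=\rho\Lambda^k$ with $1000s\le\ell\le1000\Lambda s$. Let $i\le j$ be the last index with $\ell_i\ge\ell$, and put $i=0$ if there is none. Lemma 1(a) gives $\|x-p_i\|\le\ell/500$, so $\varphi_i(x)=q_i(x)$. Therefore $\varphi_j(x)\le q_i(x)\le q_j(x)+\ell/500$, which proves (9).

Within distance $\rho$ of a vertex, and within $2\rho$ of $p_N$, both (c) and (d) follow from the explicit form of $\varphi$. Fix any other point $x$, so that $\|x-p_j\|\ge d/2$ for all $j$. Call $j$ *active* if $x\in A_j\setminus B_j$. An active index satisfies

$$\ell_j\ge d/2,\qquad \|x-p_{j-1}\|\le260\,d.\tag{10}$$

The first inequality holds because $x\in A_j$. The second is clear if $\|x-p_{j-1}\|\le2\rho$, so let $x\in S_j$. By Lemma 1(c), no earlier vertex is closer to $x$ than $p_{j-1}$. By Lemma 1(b), each $p_i$ with $i\ge j$ is at distance at least $\ell_j/250$ from $x$. Since $\|x-p_{j-1}\|\le1.04\,\ell_j$, (10) follows.

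By (10), the $u$-coordinates of the vertices $p_{j-1}$ with $j$ active are at least $d/\sqrt5$ apart and lie in an interval of length $520d$. So the number of active indices is bounded by an absolute constant.

Every $q_j$ satisfies the bounds (c) and (d) at $x$. If $j$ is inactive, then $\varphi_j$ equals $\varphi_{j-1}$ or $q_j$ near $x$. If $j$ is active, the two differences in (5) are $O(d)$, by (9) and (10). The $i$-th derivatives of its cutoffs are $O(d^{-i})$. Their gradients are combinations of $v_j$ and $\nabla q_{j-1}$ with coefficients $O(1/d)$. By the Leibniz rule, each active index enlarges the constants in (c) and (d) by a bounded factor. ∎

### 2.2. The Second Step: A Potential with Prescribed Gradient Norm

Let $e\perp u$ be a unit vector with

$$|e^T\xi_j|\le\delta\qquad(1\le j\le N),\tag{11}$$

and put $\Pi=I-ee^T$. We construct a potential whose gradient near the origin points approximately along $e$. On a large set, the norm of that gradient will not depend on $e$ at all.

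Extend the polygonal path by a ray in the direction $-u$ from $p_0$ and a ray in the direction $u$ from $p_N$. Parametrize the result as $X(s)$ with $u^TX(s)=s$. Then $X$ is $2$-Lipschitz, and $H=e^TX$ satisfies $|H|\le\delta$ and $|H'|\le\delta$.

As a dimension-free substitute for the regularized distance and partition of unity of Whitney [11], define

$$r(x)^{-3}=\int_{\mathbb R}\frac{ds}{(\rho^2+\|x-X(s)\|^2)^2},\qquad \pi(x,s)=\frac{r(x)^3}{(\rho^2+\|x-X(s)\|^2)^2},$$

$$P(x)=\int X(s)\pi(x,s)\,ds,\qquad w=e^TP,\qquad t=e^T(x-P).$$

Neither $r$ nor $P$ depends on $e$. We write $\Theta=O_*(\alpha r^k)$ if $\|D^i\Theta\|\le C\alpha r^{k-i}$ for every $i\ge0$.

**Lemma 3.** *We have $c\rho\le r\le Cd$ and $\|x-P\|\le Cr$. Moreover,*

$$r,\ t=O_*(r),\qquad |w|\le\delta,\qquad \nabla t=e-\nabla w=e+O_*(\delta),\qquad |t(0)|\le C\delta r(0),$$

$$\nabla\varphi=O_*(1),\qquad |e^T\nabla\varphi|\le C(\delta+|t|/r).$$

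**Proof.** Put $s_x=u^Tx$. Since $\|x-X(s)\|\ge|s-s_x|$ and $X$ is Lipschitz,

$$\rho+\|x-X(s)\|\asymp\rho+\|x-X(s_x)\|+|s-s_x|.$$

Integration gives $r\asymp\rho+\|x-X(s_x)\|\asymp\rho+\operatorname{dist}(x,X)$. Differentiating the kernel then gives $r=O_*(r)$ and

$$\|D_x^i\pi\|\le Cr^{-i}\pi,\qquad \int(r+|s-s_x|)^2\pi\,ds\le Cr^2.\tag{12}$$

Hence $\|x-P\|\le Cr$ and $|w-H(s_x)|\le C\delta r$. The latter also bounds $t(0)$, because $H(0)=0$.

For $i\ge1$ we have $\int D_x^i\pi\,ds=0$. Therefore $D^iw=\int(H(s)-H(s_x))D_x^i\pi\,ds$, whose norm is at most $C\delta r^{1-i}$.

Finally, $|e^T(x-p_j)|\le|t|+C\delta r+\delta\|x-p_j\|$. The claims about $\varphi$ now follow from Lemma 2(c,d). ∎

By Lemma 3, we can fix $K\ge1$, depending only on $R$, such that $2\|\nabla\varphi\|+|t|\,\|\nabla^2\varphi\|\le K/2$. The target for the residual norm is

$$a(x)=\sqrt{(1+\varphi(x))^2+K^2\|x\|^2},\tag{13}$$

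which does not depend on $e$. Define also

$$b=\sqrt{(1+\varphi)^2+K^2w^2},\qquad \lambda=\frac K{1+\varphi},\qquad Y(s)=\int_0^s b(X(s'))H'(s')\,ds',$$

$$G=tb+\int Y(s)\pi(x,s)\,ds,\qquad g_0=\frac K2\|\Pi x\|^2+G-\frac K2t^2,\qquad \bar g=g_0+\frac\lambda2t^2.$$

We have $a\asymp b\asymp1+\varphi\asymp1+\|x\|\ge cr$. It follows that $\lambda$ and $\nabla a$ are $O_*(1)$, and that $w/(1+\varphi)=O_*(\delta)$. In turn,

$$b=1+\varphi+O(\delta),\qquad \nabla b=\nabla\varphi+O_*(\delta).$$

In particular, $b$ is Lipschitz. For any constant $s_1$,

$$\nabla G=be+t\nabla b+\int\Big[\int_{s_1}^s\big(b(X(s'))-b(x)\big)H'(s')\,ds'\Big]\nabla_x\pi\,ds.$$

Differentiate with $s_1$ fixed, and then set $s_1=s_x$. The bracket is $O(\delta(r+|s-s_x|)^2)$. Its $i$-th derivative in $x$ is $O(\delta r^{1-i}|s-s_x|)$ for $i\ge1$. By (12),

$$\nabla G=be+t\nabla\varphi+O_*(\delta r).\tag{14}$$

Consequently,

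$$\nabla^2g_0=K(\Pi-ee^T)+Z+O_*(\delta),\qquad Z=e\nabla\varphi^T+\nabla\varphi\,e^T+t\nabla^2\varphi,\tag{15}$$

where $\|Z\|\le K/2$. In particular, $\nabla^2\bar g=O_*(1)$.

From now on $\delta=\tau^2$, where $\tau>0$ is small. The next lemma corrects $\bar g$ so that its gradient has norm exactly $a$ near the hypersurface $\Sigma=\{t=0\}$.

**Lemma 4.** *If $\tau$ is sufficiently small in terms of $R$, there is a smooth function $U$ near the set $\{|t|\le2\tau r\}$ such that, on this set,*

$$\|\nabla\bar g+\nabla U\|=a,\qquad \|D^iU\|\le C\tau^{3-i}r^{2-i}\quad(0\le i\le3).$$

**Proof.** Put $V=\nabla\bar g/a$ and $E=(a^2-\|\nabla\bar g\|^2)/(2a)$. We solve the Cauchy problem

$$V^T\nabla U+\frac{\|\nabla U\|^2}{2a}=E,\qquad U=0\ \text{ on }\Sigma.\tag{16}$$

Both $V$ and $\nabla E=\frac12(1+\|V\|^2)\nabla a-\nabla^2\bar g\,V$ are $O_*(1)$.

*The data on $\Sigma$.* There $e^Tx=w$, so $\|K\Pi x+be\|=a$. By (14) and (15),

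$$\nabla\bar g=K\Pi x+be+O(\delta r),$$

$$\nabla^2\bar g=K\Pi+e\nabla\varphi^T+\nabla\varphi\,e^T+(\lambda-K)ee^T+O(\delta).$$

Also $\Pi x=x+O(\delta)$, $e^T\nabla\varphi=O(\delta)$ and $(\lambda-K)(1+\varphi)=-K\varphi$. Multiplication gives

$$\nabla^2\bar g\,\nabla\bar g=K^2x+(1+\varphi)\nabla\varphi+K(x^T\nabla\varphi-\varphi)e+O(\delta a).$$

The first two terms on the right equal $a\nabla a$. By Lemma 2(a), $x^T\nabla\varphi-\varphi$ vanishes for $\|x\|>\delta$ and is $O(\delta)$ elsewhere. Thus, for small $\delta$,

$$E=O(\delta r),\qquad \nabla E=O(\delta),\qquad V^T\nabla t=b/a+O(\delta)\ge c\qquad\text{on }\Sigma.\tag{17}$$

*Local solutions.* Fix $x_0\in\Sigma$ and put $r_0=r(x_0)$. Substitute $x=x_0+r_0y$ and $U=r_0^2\tilde U$. Equation (16) becomes $\mathcal H(y,\nabla\tilde U)=0$, where

$$\mathcal H(y,p)=V^Tp+\frac{r_0}{2a}\|p\|^2-\frac E{r_0}.$$

Since $r$ is Lipschitz, $r\asymp r_0$ on a ball $\|y\|\le c$. On that ball, the coefficients of $\mathcal H$ and the function $t/r_0$ are bounded together with their derivatives. The hypersurface $\Sigma$ is a graph over $e^\perp$ with bounded derivatives.

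By (17), the quadratic equation $\mathcal H(y,\mu\nabla t)=0$ has a smooth small root $\mu$ on $\Sigma$. Both $\mu$ and its tangential gradient are $O(\delta)$, and its higher derivatives are bounded. Solve the characteristic equations

$$\dot y=\mathcal H_p,\qquad \dot p=-\mathcal H_y,\qquad \dot{\tilde U}=p^T\mathcal H_p,$$

starting on $\Sigma$ with $p=\mu\nabla t$ and $\tilde U=0$.

The map from the starting point and time to $y$ has bounded derivatives. By (17), its derivative at the origin has a bounded inverse. It is therefore a diffeomorphism on a ball of radius $c$, and its image contains a ball of comparable radius. The method of characteristics ([12], Section 3.2) yields a smooth solution $\tilde U$ there, with $\nabla\tilde U=p$ and bounded derivatives. Only operator-norm estimates for flows and inverse maps are involved, so the constants do not depend on $n$.

*Gluing.* Since $e^T\nabla t\ge\frac12$, a point $x$ with $|t|<3\tau r$ lies within $6\tau r(x)$ of $\Sigma$. Any local solution centered that close reaches $x$ along a characteristic of length $O(\tau r)$. For small $\tau$, any two such characteristics lie in one domain of injectivity, so they coincide. The local solutions therefore define a single function $U$.

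*Estimates.* On $\Sigma$, the vector $\nabla\tilde U=\mu\nabla t$ and its tangential derivatives are $O(\delta)$. Differentiating the equation gives $\nabla^2\tilde U\,\mathcal H_p=-\mathcal H_y=O(\delta)$ there. Since $\mathcal H_p$ is uniformly transversal, $\nabla^2\tilde U=O(\delta)$ on $\Sigma$. The claimed bounds follow from Taylor's formula over a distance $O(\tau)$, using $\|D^3\tilde U\|\le C$ and $\delta=\tau^2$. ∎

Let $\zeta(0)=\zeta'(0)=0$ and $\zeta''(z)=1-\chi(|z|/\tau)$. Then $\zeta(z)=z^2/2$ for $|z|\le\tau$, and everywhere $|\zeta'|\le2\tau$ and $|\zeta(z)|\le2\tau|z|$. Put $z=t/r$ and $\beta=\chi(\|x-p_N\|/(2\rho))$, both of which are $O_*(1)$. The potential is

$$g=g_0+\beta\big[\lambda r^2\zeta(z)+\zeta''(z)U\big],\tag{18}$$

where $\zeta''(z)U$ is extended by zero for $|z|>2\tau$.

**Lemma 5.** *If $\tau$ is sufficiently small in terms of $R$, the smooth map $F=\nabla g$ has the following properties.*

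(a) *$\|F\|=a$ on the open set $\{|t|<\tau r,\ \|x-p_N\|>4\rho\}$, and $\|F(0)\|=1$.*

(b) *Every $J(x)$ has exactly one negative eigenvalue, and all its eigenvalues have modulus in $[c,C]$.*

(c) *$J$ is Lipschitz with constant $C/(\tau\rho)$.*

**Proof.** On the set in (a) we have $g=\bar g+U$, so Lemma 4 applies. The origin belongs to this set by Lemma 3, and $a(0)=1$.

By Lemma 4, the Hessian of $\beta\zeta''(z)U$ is $O(\tau)$. The Hessian of $\beta\lambda r^2\zeta(z)$ is $\beta\lambda\zeta''(z)r^2\nabla z\nabla z^T+O(\tau)$. Where $\zeta''(z)\ne0$, we have $r\nabla z=\nabla t-z\nabla r=e+O(\tau)$. Together with (15), this gives

$$J=K\Pi+\big(\beta\lambda\zeta''(z)-K\big)ee^T+Z+O(\tau).$$

CASE I: $\beta\zeta''(z)=0$. Then $J$ is within $K/2+O(\tau)$ of $K(\Pi-ee^T)$, and (b) follows from Weyl's inequality.

CASE II: $\beta\zeta''(z)\ne0$. Then $|t|\le2\tau r$ and $\|x-p_N\|>2\rho$. Hence $t\nabla^2\varphi$ and $e^T\nabla\varphi$ are $O(\tau)$. By Lemma 2(b), the vector $v=\Pi\nabla\varphi$ satisfies $1/400\le\|v\|\le K$. Also $0<\lambda\le K+O(\delta)$. In the splitting $e^\perp\oplus\mathbb Re$,

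$$J=\begin{pmatrix}KI&v\\ v^T&-\alpha\end{pmatrix}+O(\tau),\qquad 0\le\alpha\le K.$$

On the plane spanned by $v$ and $e$, the displayed matrix has determinant at most $-\|v\|^2$ and norm at most $2K$. Its two eigenvalues there have opposite signs and modulus at least $\|v\|^2/(2K)$. Its other eigenvalues equal $K$. So (b) holds for small $\tau$.

Finally, (15), (18) and Lemma 4 give $\|D^3g\|\le C/(\tau r)$. Since $r\ge c\rho$, this proves (c). ∎

## 3. Global Complexity

**Theorem 1.** *For every $\eta\in(0,1)$ there are constants $\kappa\ge1$, $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le n_-\le n-1$ and $1\le T\le cM^{1-\eta}$. Take any merit method that uses at most $T$ generations and at most $e^{cn}$ queries in total. Then there is a $C^\infty$ map $F$ satisfying Assumption 1, with exactly $n_-$ negative Jacobian eigenvalues, on which*

$$\Pr\big(\|F(\hat x)\|\le0.99\big)\le e^{-cn}.$$

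**Proof.** First let $n_-=1$.

*Parameters.* Choose $R$ with $\log R/\log\Lambda\ge1-\eta$, and fix $\tau$ as in Lemma 5. From here on, constants depend only on $\eta$. Let $Q=\lfloor e^{cn}\rfloor$; we may assume $T\le Q$. Choose the least $m$ with $N=R^m-1\ge T+1$, so that $R^m\le3RT$.

The Lipschitz constant in Lemma 5(c) is at most $C\Lambda^m\le CT^{1/(1-\eta)}$. This is at most $M$ if $c$ is small. Replacing $F(x)$ by $F(x/C)$, for a fixed $C\ge1$, then gives Assumption 1 with a constant $\kappa$. This known change of scale does not affect the argument, so we work with $F$ itself.

*The random instance.* Draw $\xi_1,\dots,\xi_N,e$ independently and uniformly from the unit sphere of $u^\perp$. For such a vector $\xi$ and any fixed $z\ne0$, the standard cap estimate [13] gives

$$\Pr\big(|\xi^Tz|\ge s\|z\|\big)\le2\exp\big(-(n-1)s^2/2\big).\tag{19}$$

Let $\mathcal G$ be the event (11), on which $F$ is defined. Its complement has probability at most $2N\exp(-c_1n)$, for a small $c_1>0$ depending only on $\eta$.

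*A simulated run.* Let $a_k$ be the function (13) with $\varphi_k$ in place of $\varphi$. Run the method, answering its $k$-th generation with the value and derivatives of $\frac12a_k^2$. A query at the nonsmooth point $p_k$ receives a fixed arbitrary answer. Count the output as one further generation, so there are at most $N$ generations and $Q+1$ points.

In this run, the points of generations $1,\dots,j$ depend only on the method's random seed and on $\xi_1,\dots,\xi_{j-1}$. None of the points depends on $e$. Call a point $x$ of generation $k$ *bad* if $x\in S_j$ for some $j\ge k$, or if $|t(x)|\ge\tau r(x)$.

If $x\in S_j$, then $\xi_j$ is within $4\sqrt5\,\theta<0.1$ of

$$z=\sqrt5\,\frac{x-p_{j-1}}{\|x-p_{j-1}\|}-2u,$$

and so $\xi_j^Tz\ge0.8\|z\|>0$. For $j\ge k$, the vector $z$ is determined by the seed and $\xi_1,\dots,\xi_{j-1}$. Thus (19) applies conditionally.

Similarly, $t(x)=e^T(x-P(x))$, where $x-P(x)$ is independent of $e$ and has norm at most $Cr(x)$. So (19) applies again. After decreasing $c_1$, a union bound shows that some point is bad with probability at most

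$$2(Q+1)(N+1)\exp(-c_1n).$$

*Comparison with the true run.* Suppose that $\mathcal G$ holds and that a point $x$ of generation $k$ is not bad. Since $B_j\subset S_j$ for all $j$, the point lies outside every $A_j$ with $j>k$, and $\|x-p_N\|>4\rho$. By (6) and Lemma 5(a),

$$\|F\|=a=a_k\quad\text{on a neighborhood of }x.$$

The simulated answer at $x$ is therefore the true one. If no point is bad, induction on the generation shows that the two runs coincide. In that case

$$\|F(\hat x)\|=a(\hat x)\ge1+\varphi(\hat x)\ge0.999.$$

Take $c\le c_1/4$ and $n$ large. Since $N\le3RQ$, we have $\Pr(\mathcal G)\ge\frac12$. Conditionally on $\mathcal G$, the method succeeds with probability at most $CQ^2\exp(-c_1n)\le\exp(-cn)$. By averaging, the same bound holds for some fixed instance.

*Other signatures.* The maps $F$ and $-F$ have the same merit function, so we may assume $n_-\le n/2$. Apply the case already proved in dimension $n-n_-+1>n/2$, and use the system $(F(x),-x')$ with $x'\in\mathbb R^{n_--1}$. Its merit function is $f(x)+\frac12\|x'\|^2$, so each query can be answered with one query to $f$. Halving $c$ and doubling $n_0$ completes the proof. ∎

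## 4. Comparison of Methods

The upper bounds of this section show how sharp Theorem 1 is and which of its hypotheses are needed. The following iteration uses (3) with a difference step that does not tend to zero.

**Algorithm 1.** Fixed-step inexact gradient method.

- **step 0:** Set $x_0=0$ and $k=0$.
- **step 1:** Stop if $\|F(x_k)\|\le\epsilon$.
- **step 2:** Compute $h_k=h(x_k)$ from (3) with $\gamma=1/4$.
- **step 3:** Set $x_{k+1}=x_k-h_k/16$, increase $k$ by one, and return to step 1.

Parts (a) and (b) below are standard, and (c) is an application of [14]. The rate in (d), and the use of Moreau envelopes to obtain it, are due to [5]. The short proof given here shows that Algorithm 1 attains that rate.

**Theorem 2.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. A point with $\|F\|\le\epsilon$ can be found using any one of the following:*

(a) *$O(\kappa^2M\log(1/\epsilon))$ exact gradients of $f$;*

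(b) *$O((1+4\kappa)^n\log(1/\epsilon))$ values of $f$;*

(c) *an expected $O(n\kappa^4\log(1/\epsilon))$ values of $f$, provided that $J$ is definite;*

(d) *$O(\kappa^2\log(1/\epsilon))$ values of $F$, by Algorithm 1.*

**Proof.** (a) Let $x^+=x-\alpha JF$ with $\alpha=1/(2M)$. Since $\|F-\alpha J^2F\|^2\le\|F\|^2-\alpha\|JF\|^2$, we obtain, for $0<\|F\|\le1$,

$$\|F(x^+)\|\le\|F\|-\frac{\alpha\|JF\|^2}{2\|F\|}+\frac{M\alpha^2}{2}\|JF\|^2\le\Big(1-\frac\alpha{4\kappa^2}\Big)\|F\|.$$

(b) By (4), the root lies within $\kappa\|F(x)\|$ of the current point $x$. This ball has a $\frac12\|F(x)\|$-net with at most $(1+4\kappa)^n$ points. The best of them halves the residual.

(c) We use the following result of Kornowski and Shamir [14]. Let $\phi$ be $1$-Lipschitz, let $\phi(x_0)-\inf\phi\le\Delta$, and let $s,\epsilon'\in(0,1)$. Write $\partial_s\phi(x)$ for the convex hull of the Clarke subgradients at points within distance $s$ of $x$. A randomized method using $O(n\Delta s^{-1}\epsilon'^{-3})$ values of $\phi$ returns $x$ with $\mathbb E\operatorname{dist}(0,\partial_s\phi(x))\le\epsilon'$.

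We may assume that $J$ is positive definite. Take $\phi=\|F\|$, $\Delta=\phi(x_0)$, $s=\Delta/(8\kappa)$ and $\epsilon'=1/(4\kappa)$. Write $\hat F=F/\|F\|$. If $\phi(x)>\Delta/2$ and $\|y-x\|\le s$, then $\|\hat F(y)-\hat F(x)\|\le1/(2\kappa)$. Hence

$$\hat F(x)^T\nabla\phi(y)=\hat F(x)^TJ(y)\hat F(y)\ge\frac1{2\kappa}.$$

It follows that $\operatorname{dist}(0,\partial_s\phi(x))\ge2\epsilon'$. By Markov's inequality, one run of cost $O(n\kappa^4)$ halves the residual with probability at least $1/2$. Success can be checked, and failed runs are repeated.

(d) Write $F=\nabla g$ and define

$$\Psi(y)=g(y)-\min_z\{g(z)+2\|z-y\|^2\}.$$

For $y=x+F(x)/4$, the minimizer is $z=x$. Therefore

$$\tfrac3{32}\|F(x)\|^2\le\Psi(y)\le\tfrac5{32}\|F(x)\|^2,\qquad \nabla\Psi(y)=F(y)-F(x)=\tfrac14h(x).$$

The map $y\mapsto x$ is $\frac43$-Lipschitz, so $\nabla\Psi$ is $\frac73$-Lipschitz. Put $y_k=x_k+F(x_k)/4$. Then $\|y_{k+1}-y_k+h_k/16\|\le\|h_k\|/64$, and

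$$\Psi(y_{k+1})-\Psi(y_k)\le\Big(-\frac3{256}+\frac76\cdot\frac{25}{4096}\Big)\|h_k\|^2\le-\frac{\|h_k\|^2}{256}.$$

By (4), $\|h_k\|\ge\|F(x_k)\|/\kappa$. Consequently $\|F(x_k)\|^2\le\frac53\big(1-\frac1{40\kappa^2}\big)^k$. ∎

**Table 1.** Worst-case number of evaluations needed to reduce the residual by one percent under Assumption 1, for fixed $\eta$, the corresponding constant $\kappa$, and large $n$.

| Information | Jacobian | Lower bound from Theorem 1 | Upper bound |
|---|---|---|---|
| $f$ and all its derivatives | indefinite | $\min\{cM^{1-\eta},e^{cn}\}$ | $\min\{O(M),e^{O(n)}\}$ |
| values of $f$, with $M$ unrestricted | indefinite | $e^{cn}$ | $e^{O(n)}$ |
| values of $f$ | definite | not applicable | $O(n)$ in expectation |
| values of $F$ | any signature | not applicable | $O(1)$ |

## 5. Conclusions

This article gives a worst-case answer to the comparison proposed in [4]. On definite symmetric systems with bounded condition number, fitness values suffice at a cost linear in the dimension. On indefinite systems with a sufficiently large constant condition number, no merit method improves substantially on the better of steepest descent and grid search. Populations of exponential size and exact derivatives of every order do not remove this limit, while the inexact gradient (3) with a fixed difference step does.

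The constant $\kappa$ obtained here is large and depends on $\eta$. The result concerns the Euclidean merit function, and it makes no claim about performance on typical test problems. Two questions remain open: how small $\kappa$ can be, and whether methods that see only values of $f$ pay a further factor of $n$ when $M$ is polynomial.

## References

1. Li, D.; Fukushima, M. A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations. *SIAM J. Numer. Anal.* 1999, 37, 152–172.
2. Li, D.H.; Wang, X.L. A modified Fletcher–Reeves-type derivative-free method for symmetric nonlinear equations. *Numer. Algebra Control Optim.* 2011, 1, 71–82.
3. Zhou, W.; Shen, D. An inexact PRP conjugate gradient method for symmetric nonlinear equations. *Numer. Funct. Anal. Optim.* 2014, 35, 370–388.
4. Sabi'u, J.; Muangchoo, K.; Shah, A.; Abubakar, A.B.; Aremu, K.O. An inexact optimal hybrid conjugate gradient method for solving symmetric nonlinear equations. *Symmetry* 2021, 13, 1829.
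5. Su, H.; Zhang, L.; Zhao, J. First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946, 2026.
6. Grapiglia, G.N.; Chorobura, F. Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations. *Comput. Appl. Math.* 2021, 40.
7. Yue, P.; Fang, C.; Lin, Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. In *Proceedings of the Conference on Learning Theory*, 2023.
8. Kornowski, G.; Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 2022, 23.
9. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
10. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* 2020, 184, 71–120.
11. Stein, E.M. *Singular Integrals and Differentiability Properties of Functions*; Princeton University Press, 1970; Chapter VI.
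12. Evans, L.C. *Partial Differential Equations*, 2nd ed.; American Mathematical Society, 2010.
13. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Cambridge University Press, 1997; pp. 1–58.
14. Kornowski, G.; Shamir, O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Mach. Learn. Res.* 2024, 25.
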